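# Near-Optimal Summaries of Skewed Data Streams for Smooth Post-hoc Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

A synopsis of a data stream is usually built before anyone knows what will be asked of it. Cormode and Muthukrishnan showed that skew reduces the space needed for two queries, point estimates and the $L_2$ norm. We determine what skew is worth for smooth queries in general.

Fix $1\le p\le2$ and scale the frequency vector into the $L_p$ unit ball. A query, named after the stream ends, is either a polynomial of fixed degree with bounded norm on $L_p$, or a function whose first $s\ge2$ derivatives are everywhere bounded in that norm. We give one linear sketch, which needs no knowledge of the data, and a formula for its error in terms of the rank-frequency curve of the input. For every curve, the formula is optimal over the query class up to polylogarithmic factors in space and error. This holds even against summaries computed offline.

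For $p=2$ and Zipf data with parameter $z>\frac12$ over a large enough universe, the space for error $\varepsilon$ is $\varepsilon^{-1/\alpha}$ up to polylogarithmic factors, where $\alpha=\min\{z,\ \min(s,4)(z-\frac12)\}$. Thus the space $\varepsilon^{-1/z}$ used for point queries suffices for all queries with four bounded derivatives exactly when $z\ge\frac23$.

**Keywords:** data streams, Zipf distribution, post-hoc queries, smooth functionals, communication complexity.

## 1 Introduction

A monitoring system keeps a small synopsis of a stream and discards the rest. The questions come later, and often depend on information that was unavailable earlier. An analyst may want the size of a join under a new matching rule, a weighted triangle count, or the output of a newly trained model. Such queries are nonlinear, and they treat different items differently.

Cormode and Muthukrishnan [8] argued that synopses should be analyzed in terms of the skew of the data. For Zipf parameter $z>1$ they answered point queries in space $O(\varepsilon^{-1/z})$. They estimated the $L_2$ norm in space $O(\varepsilon^{-4/(1+2z)})$ for $\frac12<z\le1$, and $O(\varepsilon^{-2/(1+z)})$ for $z>1$. They closed by predicting that many other tasks would also gain from skew.

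There is a generic way to obtain some gain: recover the largest frequencies and evaluate the query on them. For a query that is Lipschitz in $L_2$ this takes space about $\varepsilon^{-1/(z-1/2)}$, which is still $\varepsilon^{-2}$ at $z=1$. We show that smooth queries need much less, and find how much.

Let $b_1\ge\dots\ge b_n$ be the sorted absolute frequencies, with $\|b\|_p\le1$, and let $1/p+1/q=1$. Put
$$\sigma_k=b_kk^{1/p},\qquad \mu_k=k^{2/q}.$$
These are the weight and the effective dimension of the data at rank $k$. Define
$$E_d(w)=\max_{1\le t\le d}\ \max_{w\le k_1\le\dots\le k_t\le n}\ \sigma_{k_1}\cdots\sigma_{k_t}\,\min\Big\{1,\sqrt{\mu_{k_1}\cdots\mu_{k_{t-1}}/w^t}\Big\},$$
$$R(w)=\max_{w\le k\le n}\ \sigma_k\min\big\{1,\sqrt{\mu_k/w}\big\}.$$
Our contributions, for fixed $p\in[1,2]$, degree $d$ and smoothness $s\ge2$, are the following.

1. We give a sketch with $O(w\log^3n)$ counters. Up to polylogarithmic factors, its error is $E_d(w)$ on bounded polynomials of degree $d$, and $E_{s-1}(w)+R(w)^s$ on functions with $s$ globally bounded derivatives. Neither the sketch nor the estimator knows $b$, and $p$ can be chosen at query time.

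2. We prove matching lower bounds for every curve $b$. No summary of $cw$ bits improves on these formulas by more than a constant factor for the whole query class. The summary may be computed offline, with every frequency known in advance to within a factor of two.

3. For Zipf data with $\beta=z-1/p>0$, over a large enough universe, the optimal space is $\varepsilon^{-1/\alpha(s)}$ up to polylogarithmic factors, where
$$\alpha(s)=\min\Big\{\beta+\tfrac12,\ \tfrac12\min(s,4)\,\beta q\Big\}.\tag{1.1}$$
Polynomials of any fixed degree $d\ge2$ have exponent $\alpha(4)$. For $p=2$, $s\ge4$ and $z\ge\frac23$, the whole class has a smaller space exponent than [8] obtained for the $L_2$ norm alone.

4. For linear sketches with polynomially bounded integer entries, the exponent (1.1) is already forced by a single smooth statistic known before the stream begins.

The results also cover data without skew. At constant error, twice differentiable queries on $L_p$ take space about $n^{2-2/p}$, although merely Lipschitz queries take $\Omega(n)$.

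### 1.1 Map.

Section 2 defines the queries and Section 3 the sketch. Section 4 discusses skew and related work. Sections 5 and 6 treat polynomial and smooth queries, and Section 7 treats a statistic fixed in advance.

## 2 Model and Queries

A vector $a\in\mathbb R^n$ starts at zero and receives positive and negative updates to its entries. Its *rank-frequency curve* $b$ lists the final values $|a_i|$ in nonincreasing order. We fix $p\in[1,2]$ and scale so that $\|a\|_p\le1$. Hence $\sigma_k\le1$. The sketch is linear, so the scale can be chosen at query time. For $p=1$ we have $q=\infty$ and $\mu_k=1$.

The norm of a $t$-linear form $T$ is the supremum of $|T[v_1,\dots,v_t]|$ over $\|v_j\|_p\le1$. We study two classes.

- **Polynomial queries.** $\mathcal P_{p,d}$ consists of the functions $F(a)=T_0+\sum_{t=1}^dT_t[a,\dots,a]$ with $\|T_t\|\le1$ for $t\ge1$. For $p=2$ it contains point queries and the second frequency moment. For $p=1$ it contains subset sums.

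- **Smooth queries.** For an integer $s\ge2$, $\mathcal S_{p,s}$ consists of the $C^s$ functions on $\mathbb R^n$ with $\|D^tF(x)\|\le1$ for all $x$ and $1\le t\le s$. Up to a constant factor, an example is $\log\sum_j\exp\langle g_j,a\rangle$, with any number of vectors $\|g_j\|_q\le1$.

Throughout, $\chi$ is a fixed smooth function equal to $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For $p=2$, derivative bounds on the ball of radius 2 are enough, since we can multiply $F-F(0)$ by $\chi(\|a\|_2^2)$. For $p<2$ we assume the bounds globally.

A *summary* is any randomized map from vectors to bit strings, together with a decoder that shares its randomness and receives the query. It has *error* $\varepsilon$ if, for each permitted $a$ and $F$, the answer is within $\varepsilon$ of $F(a)$ with probability at least $2/3$. In particular, the query does not depend on the random choices. The median of $O(\log1/\delta)$ copies fails with probability at most $\delta$.

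Upper bounds count counters, each of $O(\log n)$ bits when the unscaled counts are polynomially bounded integers. Lower bounds count bits. Constants may depend on $p,d,s,z$, and $\tilde O$ hides a power of $\log n$ that may depend on them too.

## 3 The Sketch

We define tables of doubling width, the widest of which determines $a$ exactly. We store all of the narrowest table and a random part of each of the others.

The building block is the Count Sketch [5]. Using $O(\Lambda\log n)$ counters, it estimates every entry of a vector $x$ to within $\|x_{-\Lambda}\|_2/\sqrt\Lambda$, with probability $1-n^{-10}$. Here $x_{-\Lambda}$ is $x$ without its $\Lambda$ entries of largest magnitude. We take $\Lambda=\Theta(\log n)$.

The parameters are a width $w\le n$ and a constant $D$, at least the degree or smoothness to be used. The *levels* are $k=w,2w,4w,\dots,K$, where $K$ is the first of these that is at least $n$. Choose a $\Theta(\log n)$-wise independent function $h:[n]\to\mathbb Z_K$. At level $k$, the value $h(i)\bmod k$ divides the items into $k$ *cells*. Each cell is the union of two children at level $2k$. Every cell has a Count Sketch of its items, and all of these use the same hash functions, independent of $h$.

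We store the sketches of all cells at level $w$. At each level $k<K$ we also draw $Dw$ cells, uniformly and independently, and store the sketches of these cells and their children. This takes $O(w\log^3n)$ words, including the hash functions.

**Update and Query Procedure.** An update is passed to each stored cell containing the item, which changes $O(\log^2n)$ counters.

To decode a cell, estimate its entries, keep the $\Lambda$ estimates of largest magnitude, and set the rest to zero. Let $x^k$ be the vector that would result from decoding every cell at level $k$, and put $r^k=x^{2k}-x^k$. We know $x^w$. Each draw at level $k$ gives an independent copy of
$$y^k=k\cdot\big(r^k\text{ restricted to a random cell}\big),\qquad \mathsf E\,y^k=r^k .$$
For $k<K$ define
$$\theta_k=\max_{j\ge k}b_j\sqrt{j/k},\qquad \tau_k=\theta_kk^{1/p}.$$

**LEMMA 3.1.** *With probability at least $0.99$ over the hash functions, $a=x^w+\sum_{k<K}r^k$, and at every level $k<K$:*

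1. $\|r^k\|_p=\tilde O(\tau_k)$;
2. $\|y^k\|_p=\tilde O(\tau_k\sqrt{\mu_k})$ *for every cell*;
3. $\mathsf E\langle g,y^k\rangle^2=\tilde O(\tau_k^2)$ *whenever* $\|g\|_q\le1$.

*Proof.* Let $Z$ be a sum of $m$-wise independent variables in $[0,1]$, with mean at most $\nu$. Expanding one factor at a time gives $\mathsf EZ^m\le(\nu+m)^m$, so $\Pr[Z>e(\nu+m)]\le e^{-m}$.

For a cell at level $k<K$, apply this to two sums. The first is the number of the $k$ largest items in the cell, which has mean 1. The second is $\theta_k^{-2}$ times the sum of squares of its other entries, which has mean at most $\sum_{k<j\le n}1/j\le\ln n$. (If $\theta_k=0$, those entries vanish.) At level $K$, apply it to the number of items in the cell. There are fewer than $4n$ cells. So, with suitable constants, with probability $0.99$ all these sums are at most $\Lambda$ and all Count Sketches succeed.

Then $x^K=a$, and every estimate at level $k<K$ is within $\theta_k$. Suppose item $i$ is discarded. Among $i$ and the $\Lambda$ items kept, one is outside the $k$ largest, so its estimate has magnitude at most $2\theta_k$. Hence $|a_i|\le3\theta_k$, and so $\|x^k-a\|_\infty\le3\theta_k$.

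Since $\theta_k$ is nonincreasing, $\|r^k\|_\infty\le6\theta_k$. Also $r^k$ has at most $3\Lambda$ nonzero entries in each cell. This gives (1), and gives (2) because $k=k^{1/p}\sqrt{\mu_k}$. For (3), Cauchy–Schwarz in each cell followed by Hölder's inequality gives
$$\mathsf E\langle g,y^k\rangle^2\le108\Lambda k\theta_k^2\sum_{i:\,r^k_i\ne0}g_i^2\le108\Lambda k\theta_k^2(3\Lambda k)^{1-2/q}=\tilde O(\tau_k^2).\qquad\square$$

All upper bounds below condition on this event. The only remaining randomness is in the draws.

## 4 Skew in Data Stream Distributions

Skew enters our bounds through the decay of $\sigma_k$. For $z>1/p$, the *Zipf curve* is $b_k=c_zk^{-z}$, with $c_z=(\sum_{k\ge1}k^{-pz})^{-1/p}$. Then $\sigma_k=c_zk^{-\beta}$. A vector is *Zipf-like* if its curve lies below this one. Both $E_d$ and $R$ are monotone in $b$, so upper bounds for a curve apply to all data below it.

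**Related work on Summarizing Skewed Streams.** Frequency estimation and top-$k$ recovery on Zipf data are studied in [1, 5, 8, 23]. Removing large items before estimating a join is the skimming method of [11], and we do not claim the bound for the second moment alone as new. The closest work on general queries under skew is by Cohen, Geri and Pagh [7], who treat sums $\sum_iL_if(a_i)$ with coefficients supplied at query time. Other general results concern sums of a function of one frequency [3, 28] or symmetric norms [2]. These do not cover arbitrary interactions between named items.

Some special cases of our formulas are known. Linear queries are essentially settled by sketching and priority sampling [5, 9, 26], together with the Gap-Hamming bound [18]. For $p=2$ without skew, the bound $\sqrt n$ for quadratic forms comes from quantum communication [12, 15, 24]. The exponent $1-1/t$ appears for hidden hypermatching and its generalizations [4, 27].

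We use several ideas from elsewhere. Subsampling at geometric rates comes from [17], and estimating a telescoping sum level by level is multilevel Monte Carlo [13]. Correcting the bias of a plug-in estimate is the basis of smooth functional estimation in statistics, where similar smoothness thresholds occur [16, 19]. Omitting noisy terms of a multilinear expansion appears in [25], and extrapolation in the sample size appears in [6]. The lower bounds use Euclidean sections [10, 14] and the second moment method for spiked tensors [21].

**Bounds on the error formulas.**

**FACT 4.1.** *For each level $k<K$ there is a rank $j\ge k$ with $\tau_k\le\sigma_j$. Consequently, the expressions maximized in $E_d(w)$ and $R(w)$, evaluated at levels and with $\tau$ in place of $\sigma$, are at most $E_d(w)$ and $R(w)$.*

*Proof.* If $j$ attains $\theta_k$, then $\tau_k=b_jj^{1/2}k^{1/p-1/2}\le\sigma_j$, and $\mu_k\le\mu_j$. The expressions are nondecreasing in each $\sigma$ and each $\mu$. For $E_d$, note that the product under the root consists of all the $\mu$'s except a largest one. □

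**FACT 4.2.** *For the Zipf curve, $E_d(w)=O(w^{-\alpha(4)})$ for $d\ge2$, and $E_{s-1}(w)+R(w)^s=O(w^{-\alpha(s)})$. Both bounds are tight if $p=1$ or $n\ge\lceil w^q\rceil$.*

*Proof.* We have $E_1(w)=\Theta(w^{-\beta-1/2})$. For $p=1$ this dominates all other terms, so let $p>1$.

For $t\ge2$ put $P=k_1\cdots k_t\ge w^t$. Since $k_t\ge P^{1/t}$, the corresponding term is at most
$$P^{-\beta}\min\{1,\ P^{(1-1/t)/q}w^{-t/2}\}.$$
This is largest at $P=w^t$ or at $P=w^{qt^2/(2t-2)}$. The first value is at most $w^{-\beta-1/2}$. The second is at most $w^{-2\beta q}$, since $t^2/(t-1)\ge4$. That order is attained by $t=2$ and $k_1=k_2=\lceil w^q\rceil$.

Likewise, $R(w)$ is attained up to a constant at $k=w$ or $k=\lceil w^{q/2}\rceil$, with values of order $w^{1/2-z}$ and $w^{-\beta q/2}$. For $z\le1$ the second is larger. For $z\ge1$, the $s$th power of the first is at most $w^{-z}\le w^{-\beta-1/2}$. □

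## 5 Polynomial Queries

### 5.1 Upper Bounds

We expand the query over tuples of levels. Each term is either estimated without bias or omitted, whichever has the smaller error bound. The choice does not depend on the data.

**LEMMA 5.1.** *Let $r$ be the sum of $r^k$ over some set of levels. Let $T$ be a $t$-linear form of norm at most 1, with $1\le t\le D$, independent of the draws at those levels. From those draws one can estimate $T[r,\dots,r]$ with root mean square error $\tilde O(E_t(w))$.*

*Proof.* By multilinearity and Minkowski's inequality, it suffices to treat each of the $O(\log^tn)$ terms $T[r^{k_1},\dots,r^{k_t}]$. Split the draws at each level into $D$ batches of size $w$. Let $\bar y_j$ be the mean of the $j$th batch at level $k_j$. These $t$ vectors are independent, so $Z=T[\bar y_1,\dots,\bar y_t]$ is unbiased.

For nonempty $U\subseteq[t]$ define
$$V_U=\frac{\prod_{j\in U}\mu_{k_j}}{w^{|U|}\max_{j\in U}\mu_{k_j}},\qquad V=\max_UV_U .$$
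Write $\bar y_j=r^{k_j}+(\bar y_j-r^{k_j})$ and expand $Z$. This gives orthogonal terms $Z_U$, where $U$ is the set of centered arguments.

Each $Z_U$ is an average of $w^{|U|}$ orthogonal terms, each using one draw for every $j\in U$. Centering is an orthogonal projection. Hence $\mathsf EZ_U^2$ is at most $w^{-|U|}$ times the second moment of $T$ evaluated at independent $y^{k_j}$ for $j\in U$, and at $r^{k_j}$ for $j\notin U$.

Choose the index in $U$ with the largest $\mu_{k_j}$, and condition on all other arguments. What remains is a linear functional, whose norm is bounded by parts (1) and (2) of Lemma 3.1. Part (3) now gives
$$\mathsf EZ_U^2=\tilde O\Big(V_U\prod_{j=1}^t\tau_{k_j}^2\Big).$$

If $V<1$, output $Z$. Otherwise output zero, which has error $\tilde O(\prod_j\tau_{k_j})$ by part (1). In both cases the error is $\tilde O(\min\{1,\sqrt V\}\prod_j\tau_{k_j})$. Drop the factors $\tau_{k_j}\le1$ outside the maximizing set $U$, and apply Fact 4.1. □

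**THEOREM 5.2.** *Let $p\in[1,2]$ and $d\le D$. For every $a$ with $\|a\|_p\le1$ and every $F\in\mathcal P_{p,d}$, the sketch estimates $F(a)$ to within $\tilde O(E_d(w))$ with probability at least $0.9$.*

*Proof.* By Lemma 3.1, $\|x^w\|_p=\tilde O(1)$. So $F(x^w+r)-F(x^w)$ is a sum of known forms in $r$, of degree at most $d$ and norm $\tilde O(1)$. Apply Lemma 5.1 with all levels, and then Markov's inequality to the squared error. □

### 5.2 Lower Bounds

The hard inputs lie in
$$\mathrm{Box}(b)=\{a:\ b_i/2\le a_i\le b_i\text{ for all }i\},$$
whose center is $a^0=\frac34b$. We first find Euclidean balls among the linear images of this box. We then prove a lower bound for forms on those balls.

**LEMMA 5.3.** *Let $1<p\le2$ and $1\le m\le k/4$. There is a linear map $L:\mathbb R^k\to\mathbb R^m$ with $\|Ly\|_2\le\|y\|_p$ such that $L([-1,1]^k)$ contains the centered Euclidean ball of radius $ck/(k^{1/q}+\sqrt m)$.*

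*Proof.* Let $G$ be a $k\times m$ standard Gaussian matrix and $g\in\mathbb R^k$ a standard Gaussian vector. For any norm with $\|\cdot\|\le\lambda\|\cdot\|_2$, Gordon's inequalities [14] state that
$$\mathsf E\|g\|-\lambda\sqrt m\le\mathsf E\min_{\|u\|_2=1}\|Gu\|\le\mathsf E\max_{\|u\|_2=1}\|Gu\|\le\mathsf E\|g\|+\lambda\sqrt m .$$
Thus $\mathsf E\min\|Gu\|_1\ge k/4$ and $\mathsf E\max\|Gu\|_q=O(k^{1/q}+\sqrt m)$. For some $G$, the ratio of this minimum to this maximum is therefore at least the claimed radius.

Take $L=G^{\mathsf T}/\max\|Gu\|_q$. The norm bound follows by duality. The support function of $L([-1,1]^k)$ in direction $u$ is $\|L^{\mathsf T}u\|_1$, which gives the ball. □

**LEMMA 5.4.** *For each $t\ge2$ there are $c,C_0>0$ with the following property. Suppose $v\ge20$,*
$$C_0v\le m_1\le\dots\le m_{t-1}=m_t,\qquad \Gamma:=m_1\cdots m_{t-1}/v^t\le1 .$$
*Then no summary of unit vectors $u_j\in\mathbb R^{m_j}$ in $v/2$ bits has error $c\sqrt\Gamma$ for all queries $T[u_1,\dots,u_t]$, where $T$ has norm at most 1 with respect to $L_2$.*

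*Proof.* Write $M=m_t$. Draw each $u_j$ uniformly from $\{\pm m_j^{-1/2}\}^{m_j}$. Independently draw a sign $\zeta$ and a standard Gaussian tensor $W$. Put
$$T=W+\zeta\gamma\,u_1\otimes\dots\otimes u_t,\qquad\gamma^2=\kappa M\Gamma,$$
where $\kappa\le1$ is a small constant fixed below. Since $M\Gamma=\prod_j(m_j/v)\ge C_0^t$, we can then choose $C_0$ so that $\gamma\ge10$.

A union bound over $1/(2t)$-nets of the spheres gives $\|W\|=O(\sqrt M)$ with probability $0.99$. In that case $\|T\|\le C\sqrt M$. Also $T[u_1,\dots,u_t]$ equals $\zeta\gamma$ plus a standard Gaussian. A summary with error $\gamma/(2C\sqrt M)=\sqrt{\kappa\Gamma}/(2C)$, queried on $T/(C\sqrt M)$, would thus reveal $\zeta$ with probability at least $0.65$. We show that this is impossible.

Fix the coins. The summary partitions the tuples $(u_j)$ into at most $2^{v/2}$ parts. Parts of measure less than $2^{-v}$ have total measure at most $0.001$. Fix any other part $A$. Let $P_\zeta$ be the law of $T$ given $A$ and $\zeta$, and let $P_0$ be the law of $W$. Integrating the product of two Gaussian likelihood ratios gives
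$$\mathsf E_{P_0}\Big(\frac{dP_\zeta}{dP_0}-1\Big)^2=\mathsf E\exp\Big(\gamma^2\prod_jo_j\Big)-1,\qquad o_j=\langle u_j,u_j'\rangle,\tag{5.1}$$
where $u,u'$ are independent and uniform in $A$.

We next bound the overlaps $o_j$. Write $m=m_j$. The density $f$ of $\sqrt m\,u_j$ with respect to the uniform measure on $\{\pm1\}^m$ is at most $2^v$. Let $\lambda\ge0$ and $\rho=\tanh\lambda$, and let $X,X'$ be uniform sign vectors with coordinatewise correlation $\rho$. Two-function hypercontractivity [22, Chapter 10] states that $\mathsf Ef(X)g(X')\le\|f\|_{1+\rho}\|g\|_{1+\rho}$. Since $\|f\|_{1+\rho}\le2^{v\rho}$,
$$\mathsf Ee^{\pm\lambda mo_j}=(\cosh\lambda)^m\,\mathsf Ef(X)f(\pm X')\le e^{m\lambda^2/2+2v\lambda}.$$
Hence $\Pr[m|o_j|>2v+x]\le2e^{-x^2/2m}$. For integers $i\ge1$ it follows that
$$\|o_j\|_{ti}\le\min\Big\{1,\ O\big(v/m_j+\sqrt{i/m_j}\big)\Big\}.$$

By Hölder's inequality and $i!\ge(i/e)^i$, the right side of (5.1) is at most $\sum_{i\ge1}Q_i^{\,i}$, where
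$$Q_i=\frac{e\gamma^2}{i}\prod_j\|o_j\|_{ti}.$$
There are two cases.

- If $i\le v^2/M$, every factor is $O(v/m_j)$. The product is $O(1/(M\Gamma))$, so $Q_i=O(\kappa)$.
- If $i>v^2/M$, the last two factors are $O(\sqrt{i/M})$ and the rest are at most 1. So $Q_i=O(\kappa\Gamma)=O(\kappa)$.

The constants depend only on $t$. For small $\kappa$, (5.1) is therefore at most $0.01$. Each $P_\zeta$ is then within total variation distance $0.05$ of $P_0$. So $\zeta$ is guessed with probability at most $0.55+0.001$, a contradiction. □

**THEOREM 5.5.** *For $p\in[1,2]$ and $d\ge1$ there is $c>0$ such that the following holds. For every curve with $\|b\|_p\le1$ and every $1/c\le w\le n$, any summary of $cw$ bits for $\mathcal P_{p,d}$ on $\mathrm{Box}(b)$ has error at least $cE_d(w)$. The same bound holds for $\mathcal S_{p,s}$, with $c$ depending also on $s$.*

*Proof.* Take a tuple attaining $E_d(w)$. If $t\ge2$ and $\mu_{k_1}<w$, deleting $k_1$ does not decrease its value. So we may assume that either $t=1$, or all $\mu_{k_j}\ge w$. The second case implies $p>1$.

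*Case $t=1$.* Write $k=k_1$. Among the first $k$ items form $w$ groups of size $\lfloor k/w\rfloor$. Given $x,y\in\{\pm1\}^w$, let $a-a^0$ equal $b_kx_j/4$ on group $j$, and let $g$ equal $k^{-1/q}y_j$ there. Both vanish elsewhere. The query $\langle g,\cdot\rangle$ belongs to both classes, and $\langle g,a-a^0\rangle$ is $\langle x,y\rangle$ times a known factor of at least $\sigma_k/(8w)$. Error below $\sigma_k/(8\sqrt w)$ thus separates $\langle x,y\rangle\ge\sqrt w$ from $\langle x,y\rangle\le-\sqrt w$. This is the one-way Gap-Hamming problem, which needs $\Omega(w)$ bits [18].

*Case $t\ge2$.* Greedily choose disjoint sets $I_j\subseteq[k_j]$ of size $\lfloor k_j/t\rfloor$. Let $v=w/(16tC_0)$, and start with $m_j=\lfloor\mu_{k_j}/(8t)\rfloor\ge C_0v$ for $j<t$. While $m_1\cdots m_{t-1}>v^t$, subtract 1 from the first of the largest $m_j$. No $m_j$ falls below $C_0v$, because $\lceil C_0v\rceil^{t-1}\le v^t$ for large $w$. Each step at most halves the product. Finally set $m_t=m_{t-1}$. Lemma 5.4 applies, with
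$$\Gamma=\Omega\big(\min\{1,\ \mu_{k_1}\cdots\mu_{k_{t-1}}/w^t\}\big).$$

Lemma 5.3 gives maps $L_j$ from the coordinates $I_j$ to $\mathbb R^{m_j}$. Their balls have radius $\Omega(k_j^{1/p})$, since $m_j\le\mu_{k_j}$. Within the box, each coordinate in $I_j$ can move by $b_{k_j}/4$ in either direction. So, for a constant $c'>0$, any unit vectors $u_j$ can be encoded as a vector $a\in\mathrm{Box}(b)$ with $L_j(a-a^0)=c'\sigma_{k_j}u_j$. Consider
$$F(a)=T[L_1(a-a^0),\dots,L_t(a-a^0)].$$
If $T$ has norm at most 1 with respect to $L_2$, then $2^{-t}F\in\mathcal P_{p,d}$. Lemma 5.4 gives error $\Omega(\sqrt\Gamma\prod_j\sigma_{k_j})$, as required.

For the smooth class, multiply $F$ by $\chi(\sum_j\|L_j(a-a^0)\|_2^2)$. This factor equals 1 on the box. The product is a Euclidean function whose first $s$ derivatives are bounded independently of dimension, composed with a contraction from $L_p$ to $L_2$. So a constant multiple of it lies in $\mathcal S_{p,s}$. □

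### 5.3 An example application: Joins specified after the stream

Suppose a matching rule arrives at query time, as a 0/1 matrix $H$ with at most $m$ ones in each row and column. It might record which addresses belong to one user, or which words are variants of each other. The join size is $a^{\mathsf T}Ha$. By interpolation between $p=1$ and $p=2$, this form has norm at most $m^{2/q}$, and the same sketch serves every $p$.

For $p=2$ and Zipf-like data with $z>\frac12$, error $\varepsilon m$ takes $\tilde O(\varepsilon^{-1/\min\{z,\,4z-2\}})$ counters. The same space estimates the weighted triangle count $\operatorname{tr}(A^3)$ to within $\varepsilon$, for any arrangement of the items as distinct entries of a matrix $A$.

## 6 Smooth Queries

### 6.1 Upper Bounds

Taylor expansion at $x^w$ leaves a remainder of order $\|a-x^w\|_p^s$. This suffices for $p=2$, but it can be much larger than $R(w)^s$ for $p<2$. We will instead expand at a random point built from the draws. That point may be far from $a$, but its error is a sum of small independent steps.

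**LEMMA 6.1.** *Let $F\in\mathcal S_{p,s}$. Let $\bar\xi_N$ be the mean of $N$ independent copies of a mean-zero vector $\xi$ with $\|\xi\|_p\le B$. There are numbers $\gamma_i$, independent of $N$, such that*
$$\mathsf EF(a+\bar\xi_N)=F(a)+\sum_{i=1}^{s-1}\gamma_iN^{-i}+O\big((B/\sqrt N)^s\big).$$
*If $\mathsf E\langle g,\xi\rangle^2\le\nu^2$ for all $\|g\|_q\le1$, then also*
$$\mathsf{Var}\,F(a+\bar\xi_N)\le2\nu^2/N+B^4/N^3.$$

*Proof.* Define $A_\lambda G(x)=\mathsf EG(x+\lambda\xi)$ and $\Delta_\lambda=A_\lambda-I$. In this proof, norms of derivatives are suprema over $\mathbb R^n$. The operator $A_\lambda$ commutes with differentiation and does not increase these norms. Since $\mathsf E\xi=0$, Taylor's theorem gives
$$\|D^j\Delta_\lambda G\|\le(\lambda B)^2\|D^{j+2}G\|.\tag{6.1}$$
Write $A,\Delta$ for $\lambda=1/N$, and put $\eta=B/\sqrt N$. The expectation we want is $A^NF(a)$.

For $0\le j\le N$, let $G=(A^j-I)F=\Delta\sum_{i<j}A^iF$. Then $\|D^{s-2}G\|\le\eta^2$ by (6.1), which proves the expansion for $s=2$. Also $\|D^sG\|\le2$. Apply Landau's inequality $\sup|\psi'|^2\le4\sup|\psi|\sup|\psi''|$ along lines, to $D^{s-2}G$ evaluated at fixed unit vectors. This gives $\|D^{s-1}G\|\le3\eta$. With $\ell=\lfloor(s-1)/2\rfloor$, we get for either parity of $s$
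$$\|D^{2\ell}(A^j-I)F\|\le3\eta^{s-2\ell}.\tag{6.2}$$

Now let $s\ge3$. The discrete Taylor formula is
$$A^N=\sum_{i=0}^{\ell}\binom Ni\Delta^i+\sum_{j=0}^{N-\ell}\binom{N-1-j}{\ell-1}\Delta^\ell(A^j-I).$$
The coefficients of the second sum total $\binom N\ell$. By (6.1) and (6.2), that sum applied to $F$ is at most $N^\ell(B/N)^{2\ell}\cdot3\eta^{s-2\ell}=3\eta^s$ in magnitude.

For the first sum, let $1\le i\le\ell$ and put
$$\phi_i(\lambda)=\Delta_\lambda^iF(a)=\sum_{j=0}^i(-1)^{i-j}\binom ij\,\mathsf EF\big(a+\lambda(\xi_1+\dots+\xi_j)\big).$$
Its $s$th derivative is $O(B^s)$, and $|\phi_i(\lambda)|\le(\lambda B)^{2i}$ by (6.1). So its Taylor polynomial of degree $s-1$ at zero has no terms below $\lambda^{2i}$. It follows that $\binom Ni\phi_i(1/N)$ is a polynomial in $1/N$ of degree less than $s$ with no constant term, plus $O(N^i(B/N)^s)=O(\eta^s)$. This proves the expansion.

For the variance, deleting the step $\xi_i/N$ changes $F$ by at most $|\langle g,\xi_i\rangle|/N+B^2/(2N^2)$. Here $g$ is the gradient at the point without that step, so it is independent of $\xi_i$ and $\|g\|_q\le1$. The Efron–Stein inequality bounds the variance by the sum of the mean squares of these $N$ changes. □

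**THEOREM 6.2.** *Let $p\in[1,2]$ and $2\le s\le D$. For every $a$ with $\|a\|_p\le1$ and every $F\in\mathcal S_{p,s}$, the sketch estimates $F(a)$ to within $\tilde O(E_{s-1}(w)+R(w)^s)$ with probability at least $0.9$.*

*Proof.* We omit the argument $w$. Call a level $k<K$ *near* if $\mu_k<w$, and *far* otherwise. Put
$$Y=\sum_{k\text{ near}}y^k,\qquad \xi=Y-\mathsf EY,\qquad r=\sum_{k\text{ far}}r^k.$$
By Lemma 3.1 and Fact 4.1, $\|r\|_p=\tilde O(R)$, and Lemma 6.1 applies with $B=\tilde O(\sqrt w\,R)$ and $\nu=\tilde O(\sqrt w\,E_1)$.

For $j=1,\dots,s$, let $u_j$ be $x^w$ plus the mean of the first $jw$ copies of $Y$. The decoder knows $u_j$, and $u_j+r=a+\bar\xi_{jw}$. Choose constants $c_j$ solving the Vandermonde system
$$\sum_jc_j=1,\qquad\sum_jc_jj^{-i}=0\quad(1\le i<s).$$
By Lemma 6.1, $\sum_jc_jF(u_j+r)$ estimates $F(a)$ with bias $\tilde O(R^s)$ and standard deviation $\tilde O(E_1+R^2/\sqrt w)$. The latter is $\tilde O(E_1)$, because $R^2\le R\le\sqrt w\,E_1$.

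It remains to estimate each $F(u_j+r)$. We have
$$F(u_j+r)=F(u_j)+\sum_{t=1}^{s-1}\frac1{t!}D^tF(u_j)[r,\dots,r]+\tilde O(R^s).$$
These forms have norm at most 1 and are independent of the draws at far levels. Lemma 5.1 estimates each term with root mean square error $\tilde O(E_{s-1})$. Minkowski's and Markov's inequalities finish the proof. □

Once the cells are decoded, the estimator evaluates $F$ and its derivatives $\tilde O(1)$ times, on vectors with $\tilde O(w)$ nonzero entries.

### 6.2 Lower Bounds

**THEOREM 6.3.** *For $p\in[1,2]$ and $s\ge2$ there is $c>0$ such that the following holds. For every curve with $\|b\|_p\le1$ and every $1/c\le w\le n$, any summary of $cw$ bits for $\mathcal S_{p,s}$ on $\mathrm{Box}(b)$ has error at least $c\,(E_{s-1}(w)+R(w)^s)$.*

*Proof.* Theorem 5.5 gives the first term. For $p=1$ we have $R^s\le R=E_1$, so assume $p>1$ and $R(w)>0$.

Let $k$ attain $R(w)$, and apply Lemma 5.3 to the first $k$ coordinates with $m=\lfloor w/4\rfloor$. The image of the box under $a\mapsto L(a-a^0)$ contains a ball of radius $\rho=\Omega(R(w))$, with $\rho\le1$. By volume, this ball contains points $u_x$, indexed by $x\in\{\pm1\}^m$, at mutual distance at least $\rho/2$. For $i\le m$ define
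$$F_i(a)=c'\rho^s\sum_xx_i\,\chi\big(32\|L(a-a^0)-u_x\|_2^2/\rho^2\big).$$
At most one summand is nonzero at any point, and its $t$th derivative is $O(\rho^{-t})$. So $F_i\in\mathcal S_{p,s}$ for a small constant $c'$.

Encode $x$ as a preimage of $u_x$ in the box. An answer to $F_i$ with error below $c'\rho^s$ reveals $x_i$. This solves the Index problem, which needs $\Omega(m)$ bits [20]. □

### 6.3 Zipf Data, Unskewed Data and Summary

Theorems 5.2, 5.5, 6.2 and 6.3, with Fact 4.2, give the following.

**COROLLARY 6.4.** *Let $p\in[1,2]$, $z>1/p$ and $s\ge2$. On Zipf-like data, $\tilde O(\varepsilon^{-1/\alpha(s)})$ counters answer $\mathcal S_{p,s}$ with error $\varepsilon$. If $\varepsilon$ is small and $n$ exceeds a fixed power of $1/\varepsilon$, every summary needs $\Omega(\varepsilon^{-1/\alpha(s)})$ bits. The same holds for $\mathcal P_{p,d}$, $d\ge2$, with exponent $\alpha(4)$.*

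For $p=1$, the space is $\varepsilon^{-1/(z-1/2)}$ for all these classes. For $p=2$ it is as follows, omitting polylogarithmic factors.

| Queries | Threshold $z^*$ | $\frac12<z\le z^*$ | $z\ge z^*$ |
|---|---|---|---|
| Two derivatives | $1$ | $\varepsilon^{-1/(2z-1)}$ | $\varepsilon^{-1/z}$ |
| Three derivatives | $3/4$ | $\varepsilon^{-2/(6z-3)}$ | $\varepsilon^{-1/z}$ |
| Four or more derivatives, or degree $d\ge2$ | $2/3$ | $\varepsilon^{-1/(4z-2)}$ | $\varepsilon^{-1/z}$ |

Without a skew assumption we only know $\sigma_k\le1$, and the uniform curve attains $\sigma_n=1$. At small constant error, the theorems then give space $n^{(2-2/p)(1-1/d)}$ for degree $d$ and $n^{2-2/p}$ for smooth queries, up to polylogarithmic factors.

The second derivative is essential here. The box of the uniform curve contains $2^{\Omega(n)}$ points at constant mutual $L_p$ distance. Placing tent functions at these points, as in the proof of Theorem 6.3, shows that Lipschitz queries need $\Omega(n)$ bits.

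## 7 A Statistic Fixed in Advance

The lower bounds so far let the query arrive last. For linear sketches we can instead let the largest item select the query from a short list.

**THEOREM 7.1.** *Fix $p\in[1,2]$, $s\ge2$, $z>1/p$ and $C\ge1$. For every small enough $\varepsilon$ there are $n=\mathrm{poly}(1/\varepsilon)$ and a single $F\in\mathcal S_{p,s}$ on $\mathbb R^n$ with the following property. Any randomized linear sketch with integer entries of magnitude at most $n^C$ that estimates $F$ with error $\varepsilon$ on all nonnegative Zipf-like vectors has $\Omega(\varepsilon^{-1/\alpha(s)}/\log(1/\varepsilon))$ rows.*

*Proof.* Let $\varepsilon'$ be a constant multiple of $\varepsilon$, fixed below. Apply Theorem 6.3 to the shifted Zipf curve $(b_2,\dots,b_{n_0+1})$, where $n_0\ge1/\varepsilon$ is a large enough power of $1/\varepsilon$. By Fact 4.2, error $3\varepsilon'$ needs $\Omega(\varepsilon^{-1/\alpha(s)})$ bits.

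Round the vectors of its box down to multiples of $1/\lceil n_0/\varepsilon'\rceil$, obtaining a finite set $X$. Normalize queries by $G(0)=0$, so that $|G|\le1$ on $X$. Choose a finite family $\mathcal G$ of them that approximates every query on $X$ to within $\varepsilon'$. Each of these two steps costs at most $\varepsilon'$.

By median amplification, for some $S=\Theta(\varepsilon^{-1/\alpha(s)})$ no $S$-bit summary achieves accuracy $\varepsilon'$ on $X\times\mathcal G$ with probability $0.6$. The minimax theorem gives a distribution on pairs $(a,G)$ under which every deterministic $S$-bit summary succeeds with probability at most $0.6$.

Put $J=\lceil200Sn_0\rceil$ and $n=n_0+J$. Consider integer matrices $M_0$ with $\lfloor cS/\log n\rfloor$ rows, $n_0$ columns and entries bounded by $n^C$. For small $c$ there are at most $2^{Sn_0}$ of them, and each takes at most $2^S$ values on $X$.

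Let $\pi(M_0,G)$ be the best probability of success given $G$ and $M_0a$, when $a$ has its conditional distribution. Its mean over $G$ is at most $0.6$. Draw $G_1,\dots,G_J$ independently. By Hoeffding's inequality and a union bound, some outcome satisfies
$$\frac1J\sum_j\pi(M_0,G_j)\le0.65\quad\text{for every }M_0.$$

Let $\psi$ be smooth, compactly supported, and equal to the identity on $[-1,1]$. On $\mathbb R^{n_0}\times\mathbb R^J$ define
$$F(a,y)=c'\,\chi(\|y\|_2^2)\sum_jy_j^2\,\psi(G_j(a)).$$
Differentiating in $a$ along unit directions leaves a diagonal quadratic form in $y$ with bounded coefficients, times the cutoff. Its derivatives in $y$ are bounded with respect to $L_2$, and hence $L_p$. So $F\in\mathcal S_{p,s}$ for a constant $c'$ depending only on $s$. Set $\varepsilon'=\varepsilon/(c'b_1^2)$.

Now choose $j$ uniformly, draw $a$ given $G_j$, and put $y=b_1e_j$. The vector $(a,y)$ is Zipf-like, and $F(a,y)=c'b_1^2G_j(a)$. Suppose the sketch has at most $\lfloor cS/\log n\rfloor$ rows. Even if the decoder is told $j$, the sketch supplies only $M_0a$, where $M_0$ consists of its first $n_0$ columns. It therefore succeeds with probability at most $0.65<2/3$. □

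## 8 Conclusions

For polynomial and globally smooth post-hoc queries on $L_p$, $1\le p\le2$, the rank-frequency curve determines the best trade-off between space and error up to polylogarithmic factors. One sketch attains that trade-off for all curves at once and supports deletions. On Zipf data, derivatives beyond the fourth do not improve the exponent, and degrees beyond the second do not worsen it.

Several questions remain. We have not treated $p>2$, or functions that are smooth only on a ball when $p<2$. Our lower bounds concern the hardest query in a class, so a particular query may be cheaper. Theorem 7.1 leaves open whether nonlinear algorithms on insertion-only streams do better when the statistic is known in advance. Finally, the logarithmic factors have not been optimized, and the sketch has not been tested experimentally.
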